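\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Conditions for Global Convergence to the Pareto Boundary in General Linearly Coupled Communication Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when users with linear beliefs reach efficient operating points in linearly coupled communication games. In these games each group of users contributes one affine factor to the utilities. The factor is either shared by all users or private, in which case it affects everyone but its single owner. Su and van der Schaar proved that the Pareto boundary is globally convergent under best response when there is one group, and left the general case open. First, for any number of groups, we prove that a Pareto-optimal point with positive utilities is globally convergent under the same dynamics if its total normalized load is below one, or equals one with at least three groups. Second, we show that this covers all Pareto-optimal points with positive utilities if the utility exponents satisfy $\beta_n\beta_m\leq1$ for users in different groups, strictly so when the game consists of two private users. With at most one shared factor, this condition is also necessary. Third, for arbitrary groups and exponents, we determine exactly which points with positive utilities are globally convergent under the Jacobi update with a small stepsize. In random access with at least three users, the best response result remains valid with asynchronous updates and unbounded delays.
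\end{abstract}

\section{Introduction}
Devices that compete for a channel or a queue usually do poorly at a Nash equilibrium, because none of them accounts for the congestion it causes. One remedy is to let them exchange coordination messages while they adapt \cite{Rad}. Another is to give each device a belief about how the network responds to its action, and to let it optimize against that belief. The resulting steady state is a conjectural equilibrium (CE) \cite{Wellman,CV}. This second approach needs no signaling at run time, but it is useful only if the adaptation finds the intended equilibrium from an arbitrary starting point.

Su and van der Schaar \cite{LCG} studied this question for linearly coupled communication games, and showed that these games are composed of two basic types. Type I includes random access and Type II includes flow control. Their main result \cite[Theorem 6]{LCG} is that, in Type II games, the points of the Pareto boundary are globally convergent CE under best response with linear beliefs. In that case the update is affine, and the proof locates its eigenvalues. They proposed general compositions of the two types as a direction for future work. For random access, they proved local stability when the transmission probabilities sum to less than one, and global convergence under a contraction condition \cite[Theorems 2 and 3]{RA}. That condition fails at every Pareto-optimal point with positive throughputs (Section IV-D).

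Other convergence results concern different dynamics or different equilibria. Lee et al. \cite{Lee} give sufficient conditions for best response to reach the Nash equilibrium of a backoff game. Ghosh \cite{Ghosh} treats continuous-time best response with user-specific speeds in many classes of concave games, including potential and aggregative games, again with Nash equilibria as the limits. Light and Wang \cite{Light} study the learning of conjectural variations equilibria in price competition.

In this paper, we keep the beliefs and update rules of \cite{LCG} and analyze them for all compositions, where the dynamics is in general nonlinear. All results concern operating points with positive utilities. First, we prove that best response converges globally to a Pareto-optimal point whenever its total normalized load is less than one, or equal to one with at least three groups of users. The load condition is automatic in Type II games, so this contains \cite[Theorem 6]{LCG}. In Type I games with at least three users, load one is the exact threshold for convergence under all asynchronous schedules. Second, we show that the whole positive Pareto boundary is globally convergent if the utility exponents of users in different groups have product at most one (less than one in the two-user Type I game). This condition is necessary and sufficient for games with at most one shared group, a class that includes both basic types. Finally, for every composition and all exponents, we give a necessary and sufficient condition for global convergence of the Jacobi update with a small stepsize.

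Section II describes the games, and Section III parametrizes their Pareto boundary. Section IV analyzes the dynamics and proves the main result, Theorem \ref{th:main}. Section V concludes and lists the cases that remain open.

\section{Game Model}
\subsection{Linearly Coupled Communication Games}
There are $N\geq2$ users. User $n$ selects an action $a_n\in\mathcal{A}_n$, observes a state $s_n(\ba)$, and receives the utility
\begin{equation}
u_n(\ba)=a_n^{\beta_n}s_n(\ba),\qquad \beta_n>0.
\end{equation}
In \cite[Theorems 1 and 2]{LCG}, the states are shown to be products of affine factors $\mu_j-\sum_{m\in G_j}\tau_ma_m$ in disjoint sets of variables. Each factor either occurs in all states, or involves one user and occurs in all states except that user's own. We take this form, with $\mu_j,\tau_m>0$, as the definition. We measure $a_m$ in units of $\mu_j/\tau_m$ and drop positive multiplicative constants, which only rescales the belief parameters introduced below. Write $[x]^+=\max\{x,0\}$.

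\begin{definition}
In a \emph{linearly coupled game}, the users are partitioned into groups $G_1,\ldots,G_J$. Each group is \emph{shared} or \emph{private}, and a private group has one member. With $\ell_j(\ba)=\sum_{m\in G_j}a_m$ denoting the load of $G_j$, the state of user $n\in G_j$ is
\begin{equation}
s_n(\ba)=\begin{cases}
\prod_{k=1}^J[1-\ell_k(\ba)]^+, & \text{if $G_j$ is shared},\\
\prod_{k\neq j}[1-\ell_k(\ba)]^+, & \text{if $G_j$ is private}.
\end{cases}
\end{equation}
A user is called shared or private according to its group. The action set is $\mathcal{A}_n=[0,\infty)$ for a shared user and $\mathcal{A}_n=[0,1]$ for a private user.
\end{definition}

The positive part keeps the states non-negative when a group is overloaded.

\subsection{Illustrative Examples}
In a \emph{Type I} game all users are private. Random access, with $u_n=a_n\prod_{m\neq n}(1-a_m)$, is the case in which all exponents equal one. A \emph{Type II} game has $J=1$, and models flow control at a single queue. The simplest mixed game has a private user $1$ and a shared group $\{2,\ldots,N\}$. Its states are $s_1=[1-\sum_{m\geq2}a_m]^+$ and $s_n=(1-a_1)s_1$ for $n\geq2$.

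\section{Computation of the Pareto Boundary}
We call $\ba^*$ \emph{positive} if $u_n(\ba^*)>0$ for all $n$. Equivalently, all actions are positive and all loads are below one. For such a point, define
\begin{equation}\label{eq:notation}
\rho_j=\ell_j(\ba^*),\qquad w_n=\frac{a_n^*}{1-\rho_j}\ \ (n\in G_j),\qquad c_j=\sum_{n\in G_j}w_n=\frac{\rho_j}{1-\rho_j}.
\end{equation}
The \emph{total load} is $\rho=\sum_j\rho_j=\sum_na_n^*$. The next lemma is the computation of \cite[Section III-B]{LCG} in this notation.

\begin{lemma}\label{lm:pareto}
A positive point is Pareto-optimal if and only if there are weights $\omega_n>0$ with $\sum_n\omega_n=1$ such that
\begin{equation}\label{eq:pareto}
w_n=\begin{cases}\beta_n\omega_n, & \text{if $n$ is shared},\\
\beta_n\omega_n/(1-\omega_n), & \text{if $n$ is private}.\end{cases}
\end{equation}
Every such weight vector arises from a positive point.
\end{lemma}

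\emph{Proof}: The positive points form an open convex set on which each $\log u_n$ is concave. By the supporting hyperplane theorem, a positive Pareto-optimal point maximizes $\sum_n\omega_n\log u_n$ for some non-negative weights of sum one. The first-order condition for $n\in G_j$ is $\omega_n\beta_n/a_n^*=1/(1-\rho_j)$ if $n$ is shared, and $\omega_n\beta_n/a_n^*=(1-\omega_n)/(1-\rho_j)$ if $n$ is private. This excludes $\omega_n=0$ and gives (\ref{eq:pareto}). Conversely, (\ref{eq:pareto}) makes $\ba^*$ a maximizer of this concave function with positive weights, so $\ba^*$ is not dominated. Given the weights, the point is $a_n^*=w_n/(1+c_j)$. $\blacksquare$

In random access, $a_n^*=\omega_n$. Hence its positive Pareto-optimal points are exactly the positive points with $\rho=1$.

\section{Conjectural Equilibrium for General Linearly Coupled Games}
\subsection{Definitions and Linear Beliefs}
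As in \cite{LCG}, user $n$ has a fixed slope $\lambda_n>0$. After stage $t$, it believes that playing $x$ will produce the state $s_n(\ba^t)-\lambda_n(x-a_n^t)$. The action that maximizes its believed utility is $B_n(\ba^t)$, where
\begin{equation}\label{eq:BR}
B_n(\ba)=\theta_n\Big(a_n+\frac{s_n(\ba)}{\lambda_n}\Big),\qquad\theta_n=\frac{\beta_n}{1+\beta_n},
\end{equation}
and the value is capped at $1$ for a private user. At a fixed point of $B$, every belief is confirmed and every action is optimal for it, so the point is a CE. A positive point $\ba^*$ is a fixed point if and only if
\begin{equation}\label{eq:slope}
\lambda_n=\beta_ns_n(\ba^*)/a_n^*\quad\text{for all }n.
\end{equation}
The target therefore determines the slopes, and we always use these values.

\begin{definition}
The \emph{best response} dynamics is $\ba^{t+1}=B(\ba^t)$. The \emph{Jacobi update} with stepsize $\epsilon\in(0,1]$ is $\ba^{t+1}=(1-\epsilon)\ba^t+\epsilon B(\ba^t)$. A positive point $\ba^*$ is \emph{globally convergent} under one of these rules if, with the slopes (\ref{eq:slope}), $\ba^t\to\ba^*$ for every $\ba^0\in\prod_n\mathcal{A}_n$.
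\end{definition}

\subsection{Dynamic Algorithms}
\subsubsection{Best Response}
We will bound the asymptotic range of each factor by the ranges of the other factors, and then show that these bounds leave no room for oscillation. This scheme comes from the small-gain theory of monotone systems \cite{AS}. Two points need additional work. A shared group reacts to its own load, and when $\rho=1$ the loop gain equals one, so the bounds do not contract. The following lemma deals with the second point under the load condition
\begin{equation}\label{eq:load}
\rho<1,\qquad\text{or}\qquad\rho=1\ \text{ and }\ J\geq3.
\end{equation}
Note that $\rho\leq1$ implies $\prod_{k\neq j}(1-\rho_k)\geq1-\sum_{k\neq j}\rho_k\geq\rho_j$, that is,
\begin{equation}\label{eq:cap}
\prod_{k\neq j}(1+c_k)\leq1/\rho_j.
\end{equation}

\begin{lemma}\label{lm:cycle}
Assume (\ref{eq:load}). Let $p_j\in[0,c_j]$ and $q_j\in[0,1]$, and put $P_j=\prod_{k\neq j}(1+p_k)$ and $Q_j=\prod_{k\neq j}(1-q_k)$. If
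\begin{equation}\label{eq:pq}
p_j\leq c_j(1-Q_j),\qquad q_j\leq c_j(P_j-1)\qquad\text{for all }j,
\end{equation}
then all $p_j$ and $q_j$ are zero.
\end{lemma}

\emph{Proof}: The right-hand sides of (\ref{eq:pq}) define a continuous, order-preserving map of $(p,q)$. It sends the box $\prod_j[0,c_j]\times[0,1]^J$ into itself, because (\ref{eq:cap}) gives $c_j(P_j-1)\leq c_j(1/\rho_j-1)=1$. Starting from a solution of (\ref{eq:pq}), the iterates increase to a fixed point. It is therefore enough to treat the case of equality in (\ref{eq:pq}).

In that case $p_j(P_j-1)=q_j(1-Q_j)$, since both sides equal $p_jq_j/c_j$. Hence
\begin{equation}\label{eq:id}
p_jP_j+q_jQ_j=p_j+q_j.
\end{equation}
Consider the polynomial
\begin{displaymath}
\varphi(x)=\prod_{j=1}^J(1+xp_j)-\prod_{j=1}^J(1-xq_j).
\end{displaymath}
Since $P_j-Q_j=(p_j+q_j)/c_j$, we have for each $j$
\begin{displaymath}
\varphi(1)=(P_j-Q_j)+(p_jP_j+q_jQ_j)=(p_j+q_j)/\rho_j.
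\end{displaymath}
Thus $\varphi'(0)=\sum_j(p_j+q_j)=\rho\varphi(1)$. By (\ref{eq:id}), $\varphi'(1)=\sum_j(p_jP_j+q_jQ_j)$ has the same value. On $[0,1]$, the third derivative of the first product in $\varphi$ is non-negative and that of the second is non-positive. So $\varphi'$ is convex, and
\begin{equation}\label{eq:trap}
\varphi(1)=\int_0^1\varphi'(x)\,dx\leq\frac{\varphi'(0)+\varphi'(1)}{2}=\rho\varphi(1).
\end{equation}

Suppose $(p,q)\neq0$, so that $\varphi(1)>0$. If $\rho<1$, this contradicts (\ref{eq:trap}). Otherwise $\rho=1$ and $J\geq3$. Some $p_k$ is positive, because $p=0$ would force $q=0$. Then $q_j>0$ for all $j\neq k$. As there are at least two such indices, every $Q_j$ is below one and every $p_j$ is positive. It follows that $\varphi'''>0$ on $[0,1]$. The inequality in (\ref{eq:trap}) is then strict, which is again a contradiction. $\blacksquare$

\begin{theorem}\label{th:BR}
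In any linearly coupled game, let $\ba^*$ be a positive point that satisfies (\ref{eq:load}) and
\begin{equation}\label{eq:weights}
\sum_{n\in G_j}w_n/\beta_n\leq1\quad\text{for every shared group }G_j.
\end{equation}
Then $\ba^*$ is globally convergent under best response. In particular, this holds for every positive Pareto-optimal point that satisfies (\ref{eq:load}).
\end{theorem}

\emph{Proof}: Pareto-optimal points satisfy (\ref{eq:weights}) by Lemma \ref{lm:pareto}, so only the first statement needs proof. Along a trajectory, put
\begin{displaymath}
f_j^t=\frac{[1-\ell_j(\ba^t)]^+}{1-\rho_j}\in[0,1+c_j],\qquad F_j^t=\prod_{k\neq j}f_k^t.
\end{displaymath}
Let $\sigma_j^t=F_j^t$ if $G_j$ is private and $\sigma_j^t=f_j^tF_j^t$ if it is shared. By (\ref{eq:BR}) and (\ref{eq:slope}),
\begin{equation}\label{eq:dyn}
a_n^{t+1}=\theta_na_n^t+(1-\theta_n)a_n^*\sigma_j^t,\qquad n\in G_j.
\end{equation}
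The cap on a private user has no effect, since $a_n^*F_j^t\leq1$ by (\ref{eq:cap}). The $\sigma_j^t$ are bounded, and hence so is the trajectory. Define
\begin{displaymath}
p_j=\Big[\limsup_tf_j^t-1\Big]^+\in[0,c_j],\qquad q_j=\Big[1-\liminf_tf_j^t\Big]^+\in[0,1].
\end{displaymath}
All limit points of $F_j^t$ lie in $[Q_j,P_j]$, and $Q_j\leq1\leq P_j$. We verify (\ref{eq:pq}) for both kinds of group.

First, let $G_j=\{n\}$ be private. Then (\ref{eq:dyn}) reads
\begin{equation}\label{eq:private}
f_j^{t+1}-1=\theta_n(f_j^t-1)+(1-\theta_n)c_j(1-F_j^t).
\end{equation}
Taking upper and lower limits gives (\ref{eq:pq}).

Second, let $G_j$ be shared. In this part of the proof, vectors and sums are indexed by $G_j$. Put $\omega_n=w_n/\beta_n$ and
\begin{displaymath}
e_n^t=\beta_n\Big(1-\frac{a_n^t}{a_n^*}\Big),\qquad E^t=\sum_n\omega_ne_n^t=\frac{\rho_j-\ell_j(\ba^t)}{1-\rho_j},\qquad\psi^t=\sigma_j^t-1-E^t.
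\end{displaymath}
Then $f_j^t=[1+E^t]^+$. Since $\beta_n(1-\theta_n)=\theta_n$, (\ref{eq:dyn}) becomes
\begin{displaymath}
e^{t+1}=Me^t-\psi^t\theta,\qquad(Mx)_n=\theta_n\Big(x_n-\sum_m\omega_mx_m\Big),
\end{displaymath}
where $\theta=(\theta_n)$. For the inner product $\langle x,y\rangle=\sum_n\omega_nx_ny_n/\theta_n$,
\begin{displaymath}
\langle x,My\rangle=\sum_n\omega_nx_ny_n-\Big(\sum_n\omega_nx_n\Big)\Big(\sum_n\omega_ny_n\Big).
\end{displaymath}
So $M$ is self-adjoint. By (\ref{eq:weights}) and the Cauchy--Schwarz inequality, its eigenvalues lie in $[0,\max_n\theta_n]$. Hence $M^t\to0$, and $r_k=\langle\theta,M^k\theta\rangle\geq0$ for all $k\geq0$. The vector $\beta=(\beta_n)$ satisfies $\langle\theta,\beta\rangle=c_j$ and $(I-M)\beta=(1+c_j)\theta$, so
\begin{displaymath}
\sum_{k\geq0}r_k=\langle\theta,(I-M)^{-1}\theta\rangle=\frac{c_j}{1+c_j}=\rho_j.
\end{displaymath}
Now $E^t=\langle\theta,e^t\rangle=\langle\theta,M^te^0\rangle-\sum_{k<t}r_k\psi^{t-1-k}$, and $\psi^t$ is bounded. Therefore
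\begin{equation}\label{eq:E}
\limsup_tE^t\leq-\rho_j\liminf_t\psi^t,\qquad D:=\limsup_t(-E^t)\leq\rho_j\limsup_t\psi^t.
\end{equation}
Next, write $\psi^t=f_j^t(F_j^t-1)+[-1-E^t]^+$. At most one of these two terms is non-zero, and $0\leq f_j^t\leq1+c_j$. Thus
\begin{displaymath}
\liminf_t\psi^t\geq-(1+c_j)(1-Q_j),\qquad\limsup_t\psi^t\leq\max\{(1+c_j)(P_j-1),\,D-1\}.
\end{displaymath}
If $D-1$ were the larger entry in the maximum, we would have $D>1$ and $D\leq\rho_j(D-1)$, which is impossible. As $\rho_j(1+c_j)=c_j$, (\ref{eq:E}) yields $\limsup_tE^t\leq c_j(1-Q_j)$ and $D\leq c_j(P_j-1)$. With $f_j^t=[1+E^t]^+$, this gives (\ref{eq:pq}).

By Lemma \ref{lm:cycle}, $f_j^t\to1$ for all $j$. Hence $\sigma_j^t\to1$, and (\ref{eq:dyn}) shows that $\ba^t\to\ba^*$. $\blacksquare$

\begin{remark}
The proof shows that a shared group, whatever its size and exponents, obeys the same asymptotic bounds as one private user with the same load. This rests on the sign of the $r_k$, which is an instance of Kaluza's classical result on reciprocals of power series \cite{Kaluza}.
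\end{remark}

\subsubsection{Asynchronous Best Response}
For Type I games we can allow the totally asynchronous schedules of \cite{BT}. At each stage an arbitrary set of users updates, and every user updates infinitely often. A user $n$ that updates at stage $t$ applies (\ref{eq:BR}) with its own current action, but with a state computed from earlier actions $a_m^{t-d_{nm}(t)}$, $m\neq n$. The delays satisfy $0\leq d_{nm}(t)\leq t$ and $t-d_{nm}(t)\to\infty$, and they may be unbounded.

\begin{theorem}\label{th:async}
In a Type I game with $N\geq3$, a positive point $\ba^*$ is globally convergent under every such schedule if and only if $\sum_na_n^*\leq1$.
\end{theorem}

\emph{Proof}: Index the groups by their users, so that $\rho_n=a_n^*$. Let $\rho\leq1$. At the update times of user $n$, (\ref{eq:private}) holds with $F_n^t$ replaced by a product of delayed factors. This product is still at most $1/\rho_n$, and its limit points still lie in $[Q_n,P_n]$. Hence (\ref{eq:pq}) holds, and Lemma \ref{lm:cycle} gives $f_n^t\to1$, that is, $a_n^t\to a_n^*$.

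Let $\rho>1$. We use long delays to create an oscillation, in the spirit of \cite{AS2}. Put $R_n(\ba)=a_n^*s_n(\ba)/s_n(\ba^*)$, which is non-increasing in $\ba$, and $a_n^{\pm}=a_n^*\pm\delta\rho_n(1-\rho_n)$. Then
\begin{displaymath}
R_n(\ba^{\pm})=a_n^*\prod_{m\neq n}(1\mp\delta\rho_m)=a_n^*\mp\delta\rho_n(\rho-\rho_n)+O(\delta^2).
\end{displaymath}
For small $\delta>0$, we get $0<a_n^-<a_n^+<1$, $R_n(\ba^+)<a_n^-$ and $R_n(\ba^-)>a_n^+$ for all $n$. Let all users update at every stage, using the state of stage $kT$ during the stages $kT,\ldots,kT+T-1$. Then $a_n^{(k+1)T}$ is within $\theta_n^T$ of $\min\{1,R_n(\ba^{kT})\}$. For large $T$, therefore, $\ba^{kT}\geq\ba^+$ implies $\ba^{(k+1)T}\leq\ba^-$, which implies $\ba^{(k+2)T}\geq\ba^+$. The trajectory from $\ba^+$ does not converge. $\blacksquare$

\subsubsection{Jacobi Update}
With a small stepsize, no bound on the total load is needed. The only obstacle is a private user whose belief lets it occupy the whole resource.

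\begin{theorem}\label{th:JU}
In any linearly coupled game, a positive point $\ba^*$ is globally convergent under the Jacobi update for all sufficiently small $\epsilon$ if
\begin{equation}\label{eq:mono}
\rho_j<\prod_{k\neq j}(1-\rho_k)\quad\text{for every private group }G_j.
\end{equation}
If (\ref{eq:mono}) fails, $\ba^*$ is not globally convergent for any $\epsilon\in(0,1]$.
\end{theorem}

\emph{Proof}: By (\ref{eq:slope}), condition (\ref{eq:mono}) says that $\lambda_n>\beta_n$ for every private user. If a private user has $\lambda_n\leq\beta_n$, the profile with $a_n=1$ and all other actions zero is a second fixed point of $B$. This proves the last statement.

Assume (\ref{eq:mono}), and put $b_n=\theta_n/\lambda_n$ and $\gamma_n=1-\theta_n$. Private users have $b_n<\gamma_n$, and $s_n\leq1$, so the caps have no effect. The Jacobi update is then the Euler scheme with step $\epsilon$ for
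\begin{equation}\label{eq:ode}
\dot a_n=b_ns_n(\ba)-\gamma_na_n.
\end{equation}
Let $\mathcal{K}$ be the box with sides $[0,1]$ for private users and $[0,2b_n/\gamma_n]$ for shared users. It is forward invariant under both (\ref{eq:ode}) and the update, and the vector field is Lipschitz on it. Every Jacobi trajectory enters $\mathcal{K}$, because $a_n^{t+1}\leq(1-\epsilon\gamma_n)a_n^t+\epsilon b_n$. We proceed in three steps.

\emph{Step 1: every equilibrium of (\ref{eq:ode}) in $\mathcal{K}$ is exponentially stable.} At an equilibrium, $a_n=b_ns_n/\gamma_n$, so private actions are below one. A shared load is also below one, since otherwise all members of that group would have zero state and zero action. Hence the equilibrium is a positive point. It satisfies (\ref{eq:slope}) with the same slopes, and so also (\ref{eq:mono}). It thus suffices to consider $\ba^*$.

In the coordinates $z_n=a_n/a_n^*-1$, the linearization is
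\begin{displaymath}
\dot z_n=-\gamma_n\Big(\xi_nz_n+\sum_{m=1}^Nw_mz_m\Big),
\end{displaymath}
where $\xi_n=1$ for shared users and $\xi_n=1-w_n$ for private users. Along it, $\|z\|^2=\sum_nw_nz_n^2/\gamma_n$ has derivative $-2H(z)$, where
\begin{displaymath}
H(z)=\sum_nw_n\xi_nz_n^2+\Big(\sum_nw_nz_n\Big)^2.
\end{displaymath}
We claim that $H$ is positive definite. This is clear if all $\xi_n>0$. Otherwise some private group $G_j=\{i\}$ has $w_i\geq1$. Condition (\ref{eq:mono}) reads $\prod_{k\neq j}(1+c_k)<1+1/w_i$, so $C=\sum_{n\neq i}w_n<1/w_i$. Put $Z=\sum_{n\neq i}w_nz_n$ and $Y=\sum_{n\neq i}w_nz_n^2$. We have $Z^2\leq CY$, and $\xi_n\geq1-C$ for $n\neq i$. The claim follows from
\begin{displaymath}
H(z)=\sum_{n\neq i}w_n\xi_nz_n^2+w_i(z_i+Z)^2-(w_i-1)Z^2\geq(1-w_iC)Y+w_i(z_i+Z)^2.
\end{displaymath}

\emph{Step 2: every solution of (\ref{eq:ode}) in $\mathcal{K}$ tends to $\ba^*$.} Along a solution, $\limsup_t\ell_j<1$ for every $j$. For a private user this follows from $b_n<\gamma_n$. For a shared group it follows from $\dot\ell_j\leq\bar b_j[1-\ell_j]^+-\ell_j\min_n\gamma_n$, where $\bar b_j=\sum_{n\in G_j}b_n$. From now on we consider only large times. With $\pi=\prod_j(1-\ell_j)$ and $h(x)=-\log(1-x)$,
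\begin{equation}\label{eq:pi}
-\dot\pi=\sum_j\pi\frac{d}{dt}h(\ell_j).
\end{equation}
We show that, for each $j$, there are a constant $\alpha_j>0$ and a bounded function $V_j(t)$ with
\begin{equation}\label{eq:diss}
\pi\frac{d}{dt}h(\ell_j)\geq\alpha_j\dot\ell_j^2+\dot V_j.
\end{equation}
For a private group $\{n\}$, the left side is $s_n\dot a_n=(\dot a_n^2+\gamma_na_n\dot a_n)/b_n$, which has this form.

For a shared group, write $\ell=\ell_j$. Define $x_n=a_n/\sqrt{b_n}$, $v_n=\sqrt{b_n}$ and $\Gamma=\mathrm{diag}(\gamma_n)$ for $n\in G_j$. Then $\dot x=\pi v-\Gamma x$, $\ell=v^Tx$ and $|v|^2=\bar b_j$. Extend $o_0=v/|v|$ to an orthonormal basis $o_0,o_1,\ldots$ such that $o_1,o_2,\ldots$ diagonalize the quadratic form of $\Gamma$ on $v^\perp$. Put $\nu_k=o_k^T\Gamma o_k>0$, $g_k=o_0^T\Gamma o_k$ and $y_k=|v|\,o_k^Tx$. In these coordinates,
\begin{displaymath}
\dot\ell=\bar b_j\pi-\nu_0\ell-\sum_{k\geq1}g_ky_k,\qquad\dot y_k=-\nu_ky_k-g_k\ell\quad(k\geq1).
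\end{displaymath}
For each $k\geq1$ with $g_k\neq0$, set $m_k=-\nu_ky_k/g_k$. Summing over these $k$ only, we obtain
\begin{equation}\label{eq:foster}
\bar b_j\pi=\dot\ell+\nu_0\ell-\sum_k\frac{g_k^2}{\nu_k}m_k,\qquad\dot m_k=\nu_k(\ell-m_k).
\end{equation}
Each $m_k$ is bounded and $\limsup_tm_k\leq\limsup_t\ell<1$, so $h(m_k)$ is eventually defined and bounded. Multiply the first equation of (\ref{eq:foster}) by $\frac{d}{dt}h(\ell)=\dot\ell/(1-\ell)$. The resulting terms satisfy
\begin{gather*}
\dot\ell\,\frac{d}{dt}h(\ell)\geq\dot\ell^2,\qquad\ell\,\frac{d}{dt}h(\ell)=\frac{d}{dt}\big[h(\ell)-\ell\big],\\
-m_k\frac{d}{dt}h(\ell)=\frac{d}{dt}\Big[\int_0^{m_k}h(y)\,dy-m_kh(\ell)\Big]+\nu_k(\ell-m_k)\big(h(\ell)-h(m_k)\big).
\end{gather*}
The expressions in square brackets are bounded, and the last term is non-negative because $h$ is increasing. This proves (\ref{eq:diss}).

Integrating (\ref{eq:pi}) and using (\ref{eq:diss}) gives $\int^\infty\dot\ell_j^2\,dt<\infty$. Since $\dot\ell_j$ is Lipschitz in time, $\dot\ell_j\to0$ for all $j$, and so $\dot\pi\to0$. For a shared user, $\ddot a_n=b_n\dot\pi-\gamma_n\dot a_n$ then gives $\dot a_n\to0$. Thus $\dot\ba\to0$, and every limit point of the solution is an equilibrium. By Step 1, the solution converges to an equilibrium, and the basins of the equilibria are disjoint, relatively open sets that cover $\mathcal{K}$. As $\mathcal{K}$ is connected, there is only one basin, that of $\ba^*$.

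\emph{Step 3: discretization.} Let $X(z)$ be the vector field in the coordinates of Step 1, and use the inner product that defines $\|z\|$. There are $r,\eta,L>0$ such that $\langle z,X(z)\rangle\leq-\eta\|z\|^2$ and $\|X(z)\|\leq L\|z\|$ for $\|z\|\leq2r$. On this ball, a Jacobi step multiplies $\|z\|^2$ by at most $1-2\epsilon\eta+\epsilon^2L^2$, which is below one for small $\epsilon$. The open ball of radius $r$ is forward invariant under (\ref{eq:ode}). By Step 2 and compactness, there is a time $T$ from which on all solutions starting in $\mathcal{K}$ lie in it. The error of the Euler scheme on $[0,T+1]$ is $O(\epsilon)$, uniformly on $\mathcal{K}$. For small $\epsilon$, every Jacobi trajectory therefore reaches the ball of radius $2r$ and converges to $\ba^*$. $\blacksquare$

\begin{remark}
In a Type I game, (\ref{eq:ode}) is a scaled gradient flow and Step 2 is the usual potential argument. The additional work is for shared groups whose members adapt at different speeds. Representation (\ref{eq:foster}) is modeled on Foster's expansion in network synthesis \cite{Foster}, and (\ref{eq:diss}) is a counterclockwise property in the sense of \cite{Angeli}.
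\end{remark}

\subsection{Stability of the Pareto Boundary}
We now identify games in which the load condition holds along the whole positive Pareto boundary. Consider the following condition on the exponents.

\textbf{(P):} $\beta_n\beta_m\leq1$ whenever users $n$ and $m$ belong to different groups. In the two-user Type I game, the inequality is required to be strict.

\begin{theorem}\label{th:main}
The following statements hold for linearly coupled games.
\begin{enumerate}
\item[(a)] Under (P), every positive Pareto-optimal point is a globally convergent CE under best response.
\item[(b)] If the game has at most one shared group and (P) fails, some positive Pareto-optimal point is globally convergent neither under best response nor under the Jacobi update with any stepsize. For these games, (P) is thus necessary and sufficient for the conclusion of (a).
\item[(c)] If the game has no private user, then for arbitrary exponents each positive Pareto-optimal point is globally convergent under the Jacobi update with a sufficiently small stepsize.
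\end{enumerate}
\end{theorem}

\emph{Proof}: (a) By Theorem \ref{th:BR}, it suffices to verify (\ref{eq:load}). If $J=1$, then $\rho=\rho_1<1$. Let $J\geq2$, and put $W_j=\sum_{n\in G_j}\omega_n\in(0,1)$ and $\hat\beta_j=\max_{n\in G_j}\beta_n$. Lemma \ref{lm:pareto} gives
\begin{equation}\label{eq:cj}
c_j\leq\hat\beta_j\frac{W_j}{1-W_j},
\end{equation}
with strict inequality for a shared group.

If $J=2$, then $c_1c_2\leq\hat\beta_1\hat\beta_2\leq1$. The first inequality is strict if a group is shared, and the second is strict otherwise. So $c_1c_2<1$, which is equivalent to $\rho_1+\rho_2<1$.

If $J\geq3$, number the groups so that $\hat\beta_1$ is largest, and let $\kappa=\max\{1,\hat\beta_1\}$. By (P), $\hat\beta_j\leq1/\kappa$ for $j\geq2$. The function
\begin{displaymath}
\phi(x)=\frac{x}{\kappa-(\kappa-1)x}
\end{displaymath}
is convex on $[0,1]$ and vanishes at $0$, so it is superadditive. From (\ref{eq:cj}) and $\rho_j=c_j/(1+c_j)$, we get $\rho_j\leq\phi(W_j)$ for $j\geq2$, and $1-\rho_1\geq\phi(1-W_1)$. Hence
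\begin{displaymath}
\sum_{j\geq2}\rho_j\leq\sum_{j\geq2}\phi(W_j)\leq\phi(1-W_1)\leq1-\rho_1,
\end{displaymath}
that is, $\rho\leq1$.

(b) We find a positive Pareto-optimal point with $c_jc_k\geq1$ for some private group $G_j$ and some $k\neq j$. Such a point has $\rho_j\geq1-\rho_k$, so (\ref{eq:mono}) fails and Theorem \ref{th:JU} applies, best response being the case $\epsilon=1$. In the two-user Type I game, $c_1c_2=\beta_1\beta_2\geq1$ for all weights. In any other game, there are users $n\in G_j$ and $m\in G_k$ with $j\neq k$ and $\beta_n\beta_m>1$. One of the two groups is private, say $G_j$. Choose positive weights with $\omega_n=1-\delta$ and $\omega_m\geq\delta(1-\delta)$. By (\ref{eq:pareto}), $c_j=\beta_n(1-\delta)/\delta$ and $c_k\geq\beta_m\delta(1-\delta)$. Then $c_jc_k\geq\beta_n\beta_m(1-\delta)^2>1$ for small $\delta$.

(c) Condition (\ref{eq:mono}) is empty, so Theorem \ref{th:JU} applies. $\blacksquare$

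\begin{remark}
Condition (P) is empty for Type II games. It holds for every game with $N\geq3$ and all $\beta_n\leq1$, however the users are grouped. For the mixed game of Section II-B, the exact criterion is $\beta_1\max_{m\geq2}\beta_m\leq1$. For Type I games with $N\geq3$, the proof of (a) and Theorem \ref{th:async} show that (P) also gives convergence under every asynchronous schedule.
\end{remark}

The next example shows that the Jacobi update cannot be replaced by best response in (c). Take three users, each forming its own shared group, with weights $\omega_n=1/3$, so that $c_n=\beta_n/3$. Let $T=243$ and $\beta_2=\beta_3=T$. We claim that best response has an orbit of period $T$ for all large $\beta_1$.

With $y_n=a_n/a_n^*$, the dynamics is
\begin{displaymath}
y_n^{t+1}=\theta_ny_n^t+(1-\theta_n)\sigma^t,\qquad\sigma=f_1f_2f_3,\qquad f_n=[1+c_n(1-y_n)]^+.
\end{displaymath}
The $T$-periodic solution of the first equation for the input $\sigma^0=S$, $\sigma^1=\cdots=\sigma^{T-1}=0$ is
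\begin{displaymath}
y_n^0=k_nS,\qquad y_n^t=\theta_n^{t-T}y_n^0\quad(1\leq t\leq T),\qquad k_n=\frac{1}{\beta_n[(1+1/\beta_n)^T-1]}.
\end{displaymath}
Put $S_+=(1+1/c_1)/k_1$ and $S_-=\theta_1S_+$. For $S\in[S_-,S_+]$ and $1\leq t\leq T-1$, we have $y_1^t\geq1+1/c_1$, so $f_1^t=0$ as required. It remains to solve $f_1^0f_2^0f_3^0=S$. At $S=S_+$ the product is zero. At $S=S_-$ we have $f_1^0=(1+c_1)/(1+\beta_1)>1/3$. As $\beta_1\to\infty$, $S_-\to T$, so $S_-\leq245$ for large $\beta_1$. Using $(1+1/T)^T-1>3/2$, we then get
\begin{displaymath}
f_2^0=f_3^0\geq1+\tfrac13\big(243-\tfrac23\cdot245\big)>27.5.
\end{displaymath}
The product therefore exceeds $252>S_-$, and the intermediate value theorem supplies $S$. On the resulting orbit, all utilities vanish in $242$ of every $243$ stages.

\subsection{Discussions}
\subsubsection{Comparison for Type II games}
The update in \cite{LCG} omits the positive part and is affine. At a Pareto-optimal point the slopes are $\lambda_n=1/\omega_n$, and the simplex $\{\ba\geq0:\sum_na_n\leq1\}$ is invariant under (\ref{eq:BR}). The two updates agree on this simplex. An affine iteration that converges to a point from an open set converges to it from everywhere. Hence Theorem \ref{th:main}(a) with $J=1$ recovers \cite[Theorem 6]{LCG}, whose slopes are finite exactly at the positive Pareto-optimal points.

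\subsubsection{Comparison for random access}
The global convergence condition of \cite[Theorem 3]{RA} is $\sum_{m\neq n}1/\lambda_m<1$ for all $n$. Since $1/\lambda_m=a_m^*/s_m(\ba^*)\geq a_m^*/(1-a_n^*)$ for $m\neq n$, it forces $\rho<1$. For identical users it reads $(N-1)a_n^*<(1-a_n^*)^{N-1}$. As $N$ grows, this becomes $\rho e^{\rho}<1$, or $\rho<0.567\ldots$. For $N\geq3$, Theorems \ref{th:BR} and \ref{th:async} cover every positive point with $\rho\leq1$, including those on the Pareto boundary. That boundary is exactly where robustness to arbitrary delays ends. Table I collects the comparisons.

\begin{table}[h]
\centering
\caption{Global convergence to positive operating points.}
\begin{tabular}{|l||l|l|}\hline
Setting & Results of \cite{LCG,RA} & This paper\\ \hline\hline
Best response, whole Pareto boundary & Type II & any composition under (P)\\ \hline
Same, at most one shared group & Type II & if and only if (P)\\ \hline
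Random access, $N\geq3$ & $\max_n\sum_{m\neq n}1/\lambda_m<1$ & $\rho\leq1$, also with delays\\ \hline
Jacobi update, small stepsize & Type II & any composition, if and only if (\ref{eq:mono})\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have extended the global convergence of linear conjectures from Type II games to general linearly coupled games. Best response reaches a positive Pareto-optimal point from every initial profile under the load condition (\ref{eq:load}). It does so on the whole positive Pareto boundary under (P), and (P) is exact when there is at most one shared group. For the Jacobi update with a small stepsize, (\ref{eq:mono}) is exact in every linearly coupled game. As in \cite{LCG}, the users need coordination only to set their slopes.

Two questions about synchronous best response remain open. We have not characterized the individual points with $\rho>1$ that are globally convergent. We also do not know the exact condition on the exponents when there are several shared groups, although the example in Section IV-C shows that some restriction is needed for three such groups.

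\end{document}
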